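\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\imp}{\rightarrow}
\newcommand{\eqv}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\upc}{\operatorname{up}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\btw}{\operatorname{mid}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Suc}{\mathit{Suc}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Next}{\mathit{Next}}

\newtheorem{defin}{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{exmp}{Example}

\title{Infinite Model Building via\\ Ordered Monadic Shallow Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We approximate first-order clause sets into decidable fragments that lack the finite model property.
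In an ordered monadic shallow (OMS) clause set, one predicate is a linear order.
A non-ground function term has only variables and ground terms as arguments. It occurs only below a monadic
predicate, or in a comparison with one of its arguments or with a term that has the same arguments.
Clauses may be non-Horn and non-linear, and function-free atoms are unrestricted.
We prove that satisfiability of OMS clause sets is Ackermann-complete, that every satisfiable one has an
automatic model, and that finite satisfiability is undecidable.
If the order is merely transitive, and such terms are compared only by positive literals placing them above
their arguments, then satisfiability is 3NEXPTIME-complete.
Every finite clause set, with or without equality, has OMS over-approximations.
The resulting refinement loop terminates exactly if the input is unsatisfiable or has an order model, that is,
a model whose predicates and admissible function values are determined by a linear order and a finite partition.
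This covers all finitely satisfiable clause sets as well as the axioms of unbounded and of dense orders.
\end{abstract}

\section{Introduction} \label{sec:intro}

The approximation-refinement calculus of Teucke and Weidenbach~\cite{TW15} replaces a first-order clause set by a
stronger one from a decidable fragment, the monadic shallow linear Horn (mslH) clauses.
A model of the approximation yields a model of the input. A refutation is either lifted or used for refinement.
One aim of this design was to find infinite models. However, Teucke, Voigt and Weidenbach~\cite{TVW19} later showed
that mslH has the finite model property. The original calculus therefore diverges on every satisfiable clause set
without finite models. They recover some of these sets by an extra transformation for reflexive relations,
but keep the target fragment.

In this paper we change the target fragment. The Shallow transformation of~\cite{TW15} replaces a subterm by a variable
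and retains a monadic fact about it. We also retain where the subterm lies in one linear order, relative to its
own arguments. It turns out that this information can be kept without losing decidability, provided that
negative literals are flattened too. The Horn and Linear transformations then become unnecessary, and equality and
predicates of any arity can stay. We obtain three results.
\begin{enumerate}
\item Satisfiability of \emph{ordered monadic shallow} (OMS) clause sets is Ackermann-complete, whereas their
finite satisfiability is undecidable (Theorems~\ref{thm:oms} and~\ref{thm:hard}). In terms of the classical decision
problem, OMS is the class of relational $\exists^*\forall^*\exists^*$ sentences with one linear order whose trailing
existential variables occur only in monadic atoms, order atoms and equations.
\item Satisfiability of \emph{transitive monadic shallow} (TMS) clause sets is 3NEXPTIME-complete
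(Theorem~\ref{thm:tms}). Here one predicate is transitive, and a function value can be required to lie above its
arguments, as in the subterm relation. Allowing both directions, or a second order in either fragment, leads to
undecidability (Theorem~\ref{thm:limits}).
\item Approximation into OMS supports lifting and refinement. The loop terminates exactly on the unsatisfiable clause
sets and on those with an \emph{order model} (Definition~\ref{def:ordermodel}, Theorem~\ref{thm:loop}).
These strictly include the clause sets on which the calculus of~\cite{TW15} can terminate.
\end{enumerate}

Both fragments contain the Bernays-Sch\"onfinkel-Ramsey class. Both also meet a second requirement raised
in~\cite{TW15,TVW19}: a model can only guide a proof search if clauses can be evaluated in it.
The models we construct are automatic structures, so their whole first-order theory is decidable.

For example, take the clauses
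$R(x,x)\imp$; $R(x,y),R(y,z)\imp R(x,z)$; $R(x,g(x))$; $R(x,y)\imp R(x,f(x,y))$; $R(x,y)\imp R(f(x,y),y)$.
They describe a dense order without maximal elements and have no finite model.
The mslH approximation turns the third clause essentially into $R(x,g(y))$, which contradicts the first.
No amount of instantiation repairs this. Our approximation turns it into $L_g(x,z)\imp R(x,z)$, where
$L_g(x,z)$ must hold whenever $z$ compares to $x$ in the same way as $g(x)$ does. The clauses for $f$ are treated alike.
Already this first approximation is satisfied by the rational numbers.

Section~\ref{sec:approx} defines the fragments and the approximation.
Sections~\ref{sec:oms} and~\ref{sec:tms} decide the ordered and the transitive fragment, respectively.
Lifting and refinement follow in Section~\ref{sec:refine}.
Section~\ref{sec:related} discusses limitations, open questions and related work.

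\section{Ordered Monadic Shallow Approximation} \label{sec:approx}

We work in first-order logic with equality $\approx$, over finite signatures with at least one constant.
Clauses are written $\Gamma\imp\Delta$, and clause sets are finite. A bar denotes a tuple, and $[n]=\{1,\dots,n\}$.
A term is \emph{simple} if it is a variable or ground. An atom is \emph{flat} if all its arguments are simple.
For a tuple $\bar u$ of simple terms, the \emph{$\bar u$-terms} are the components $u_i$ and the terms $f(\bar u)$.
We often write quantifier-free formulas in place of clauses. They are clausified in polynomial time by naming
subformulas with fresh predicates on variables, which keeps the polarity of all atoms.

Let $F_0(x)=x+1$, and let $F_{k+1}(x)=F_k^{x+1}(x)$ be the $(x+1)$-fold iterate.
Every primitive recursive function is bounded by some $F_k$ on positive arguments.
The class Ackermann consists of the problems decidable in time $F_{p(\ell)}(p(\ell))$ on inputs of length $\ell$,
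for some primitive recursive $p$. Completeness for this class refers to primitive recursive reductions~\cite{Schmitz16}.
A structure is \emph{automatic} if its domain is a regular language and its predicates and function graphs are recognized
by synchronous finite automata. First-order sentences can be evaluated effectively in such structures,
and they are effectively closed under first-order interpretations~\cite{BG00}.

\begin{defin}[OMS and TMS]\label{def:frag}
Let $\LO$ consist of the clauses $x<x\imp$; $x<y,\,y<z\imp x<z$; and $\imp x<y,\,x\approx y,\,y<x$.
\begin{enumerate}
\item A clause set is \emph{OMS} if it contains $\LO$ and each of its atoms is flat or has the form
$P(s)$, $s<t$ or $s\approx t$, where $s,t$ are $\bar u$-terms for one tuple $\bar u$ of simple terms.
The tuple may differ from atom to atom.
\item A clause set is \emph{TMS} if it contains $x\prec y,\,y\prec z\imp x\prec z$ and each of its atoms is flat,
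has the form $P(f(\bar u))$, or is a positively occurring atom $u_i\prec f(\bar u)$, where $\bar u$ is simple.
\end{enumerate}
\end{defin}

Thus OMS allows $P(f(x,x))$, $f(x,y)<y$ and $f(x,y)\approx g(x,y)$ with either sign. It does not allow $R(x,f(x))$,
$P(f(g(x)))$ or $f(x)\approx y$. Unlike mslH, it has no deep non-ground terms in negative literals.

\subsubsection{The Approximation.}
Let $N$ be any clause set not containing $<$. For every function symbol $f$ of arity $n\geq 1$ we take a fresh
predicate $L_f$ of arity $n+1$. There is a single transformation rule.

\medskip
\noindent{\bfseries Shallow}\qquad
$N\cup\{\Gamma\imp\Delta\}\;\Rightarrow_{\mathrm{SH}}\;N\cup\{L_f(\bar u,z),\Gamma'\imp\Delta'\}$

\smallskip
\noindent provided $f(\bar u)$ occurs in the clause, $\bar u$ is a non-empty tuple of variables and constants, $z$ is fresh,
and $\Gamma',\Delta'$ result from $\Gamma,\Delta$ by replacing $f(\bar u)$ with $z$.
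\medskip

Exhaustive application turns a clause $C$ into a clause $C^\flat$ whose only terms are variables and constants,
and turns $N$ into $N^\flat$. Each \emph{new} variable $z$ of $C^\flat$ stands for a subterm $t_z$ of $C$.
With $\theta_C=\{z\mapsto t_z\mid z\text{ new}\}$, the clause $C^\flat\theta_C$ is $C$ with additional
antecedent atoms of the form $L_f(\bar s,f(\bar s))$.

\begin{defin}[Approximation]\label{def:approx}
Let $k\geq0$ and let $\Theta$ be a finite set of ground terms. Let $\Pi$ consist of the monadic predicates of $N$
and of fresh monadic predicates $B_1,\dots,B_k$ and $S_t$ for $t\in\Theta$.
The clause set $N_{k,\Theta}$ consists of $N^\flat$, $\LO$, the formulas $S_t(x)\eqv x\approx t$ for $t\in\Theta$,
and for each $L_f$ the formula
\begin{equation}\label{eq:link}
\begin{split}
&\bigwedge_{P\in\Pi}\bigl(P(z)\eqv P(f(\bar x))\bigr)\;\wedge\;
\bigwedge_i\bigl(x_i<z\eqv x_i<f(\bar x)\bigr)\\
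&\qquad\wedge\;\bigwedge_i\bigl(z<x_i\eqv f(\bar x)<x_i\bigr)\;\imp\;L_f(\bar x,z).
\end{split}
\end{equation}
These formulas are multiplied out into clauses without further predicates.
\end{defin}

\begin{lem}[Over-Approximation]\label{lem:sound}
$N_{k,\Theta}$ is an OMS clause set. It entails $L_f(\bar x,f(\bar x))$ for every $L_f$, and it entails $N$.
\end{lem}
\begin{proof}
All atoms are permitted by Definition~\ref{def:frag}. For $z=f(\bar x)$ the antecedent of~\eqref{eq:link} is a tautology.
So the additional atoms of $C^\flat\theta_C$ are true, and $C$ follows. \qed
\end{proof}

A TMS over-approximation is obtained in the same way. Replace $\LO$ by transitivity of $\prec$ and the units
$x_i\prec f(\bar x)$, and replace the order conditions in~\eqref{eq:link} by $\bigwedge_i x_i\prec z$.

\subsubsection{Relational Form.}
For the decision procedures we undo Skolemization. Consider sentences $\forall\bar x\exists\bar y\,\psi$ with $\psi$
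quantifier-free, in negation normal form, and without function symbols other than constants.
In an \emph{OMS sentence}, $\psi$ has $\LO$ over $\bar x$ as a conjunct, and each atom containing some $y_j$ is monadic,
an order atom or an equation.
In a \emph{TMS sentence}, $\psi$ has transitivity over $\bar x$ as a conjunct, and each literal containing some $y_j$ is
monadic or an unnegated atom $u\prec y_j$, where $u$ is a constant or belongs to $\bar x$.
Skolemizing with $\bar x$ and all constants as arguments turns such sentences into OMS and TMS clause sets, respectively.
The converse also holds.

\begin{lem}[Relational Form]\label{lem:rel}
From an OMS (TMS) clause set $N$ one can compute in polynomial time an OMS (TMS) sentence $\varphi$ such that $N$ and
$\varphi$ are equisatisfiable and every model of $\varphi$ expands to a model of $N$.
An automatic model expands effectively to an automatic model.
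\end{lem}
\begin{proof}
While an original clause contains a term $f(\bar c)$ with a non-empty tuple $\bar c$ of constants, replace it there by a
fresh constant $c$. Add $S(f(\bar c))$ and $S(x)\imp x\approx c$ for a fresh $S$.
Afterwards each atom with a non-constant function symbol has the form $A\{\bar x\mapsto\bar u\}$. Here $A$ is a
permitted atom built from $\bar x$-terms, $\bar x=(x_1,\dots,x_n)$, and $\bar u$ consists of variables and constants.
Replace this atom by $R_A(\bar u)$ for a fresh predicate $R_A$. For each arity $n$ add
\[
\forall\bar x\,\exists (y_f)_{f\text{ of arity }n}\;\bigwedge\nolimits_A\bigl(R_A(\bar x)\eqv A^\circ\bigr),
\]
where $A^\circ$ is $A$ with each $f(\bar x)$ replaced by $y_f$. For $A=(x_i\prec f(\bar x))$ use $\imp$ instead of $\eqv$.
This suffices because such an $R_A$ occurs only positively in the clauses.
Let $\varphi$ be a prenex form of the conjunction.

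A model of $N$ gives a model of $\varphi$ by defining $R_A$ as $A$.
A model of $\varphi$ gives a model of $N$ by taking the witnesses $y_f$ as function values.
In an automatic model we take the least witness tuple in the length-lexicographic order, which is itself automatic. \qed
\end{proof}

In the next two sections $\ell$ is the length of $\varphi$. The \emph{colour} of an element is the set of monadic
predicates of $\varphi$ that it satisfies, and $\kappa\leq2^\ell$ is the number of possible colours.

\section{Deciding the Ordered Fragment} \label{sec:oms}

OMS can define the successor relation of its order. It stays decidable because a model can always be rebuilt
so that this relation is finite.

\begin{exmp}\label{ex:suc}
The formulas
\begin{equation}\label{eq:suc}
\begin{gathered}
\Suc(x,y)\imp x<y\wedge\neg(x<u\wedge u<y),\\
x<y\imp \Suc(x,y)\vee\exists z\,(x<z\wedge z<y)
\end{gathered}
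\end{equation}
force $\Suc$ to be exactly the immediate successor relation. Together with $\forall x\exists y\;x<y$ they have the model
$\mathbb{N}$, on which further universal formulas could describe a tiling. But they also have the model $\mathbb{Q}$,
where $\Suc$ is empty. The formula $\forall x\exists y\,\Suc(x,y)$, which would exclude it, is not OMS.
\end{exmp}

We cut a given model into finitely many intervals, each a single point or rich in all of its colours.
Then we replace every rich interval by a dense one. Density provides the witnesses,
and Ramsey's theorem provides the remaining predicates.

\subsubsection{Samples.}
We state the Ramsey argument so that it also serves in Section~\ref{sec:tms}.
Fix finitely many \emph{shapes}, each with an arity. A \emph{name} over a linear order $I$ is an expression
$\tau(i_1,\dots,i_d)$, where $\tau$ is a shape of arity $d\geq0$ and $i_1,\dots,i_d\in I$ are its \emph{indices}.
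Let $h$ map the names over $[n]$ into a structure $\M$, and let $H\subseteq[n]$.
Let $\bar t$ be a tuple of names over any linear order, with at most $|H|$ distinct indices in total.
A \emph{sample} of $\bar t$ is obtained by renaming these indices strictly monotonically into $H$ and applying $h$.
A subtuple of a sample is a sample of the corresponding subtuple.

\begin{lem}[Sampling]\label{lem:sample}
For every $m$ there is an $n$ such that every map $h$ as above has a set $H\subseteq[n]$ of size $m$ for which
all samples of a tuple satisfy the same predicates and equations.
The number $n$ is bounded by a primitive recursive function of $m$ and of the numbers and arities of shapes and predicates.
\end{lem}
\begin{proof}
To $J=\{i_1<\dots<i_k\}\subseteq[n]$ with $k\leq m$, assign the set of those atoms on names over $[k]$ that become true
when each index $s$ is replaced by $i_s$ and $h$ is applied. The number of possible values does not depend on $n$.
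Apply the finite Ramsey theorem~\cite{Ramsey30}, whose bounds are primitive recursive, once for each $k\leq m$.
It gives a set $H$ of size $m$ whose subsets of equal size get equal values. \qed
\end{proof}

\subsubsection{Splitting the Order.}
Let $I$ be a convex subset of a coloured linear order, and let $K$ be the set of colours occurring in $I$.
We call $I$ \emph{$n$-rich} if it contains elements $b(q,i)$ of colour $q$, for $q\in K$ and $i\in[n]$, such that
$b(q,i)<b(q',i')$ whenever $i<i'$.

\begin{lem}[Splitting]\label{lem:split}
If $I$ is not $n$-rich, then it is a disjoint union of at most $2\kappa n$ convex sets, each of which is a singleton
or has fewer colours than $I$.
\end{lem}
\begin{proof}
Let $K=\{q_1,\dots,q_k\}$ and let $w$ be the word $(q_1\cdots q_k)^n$. No increasing sequence in $I$ spells $w$.
For $a\in I$ let $\pi(a)<kn$ be the length of the longest prefix of $w$ spelled by an increasing sequence in
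$\{b\in I\mid b\leq a\}$. As $\pi$ is monotone, the sets $\pi^{-1}(j)$ are convex.
If $a<a'$ both lie in $\pi^{-1}(j)$, then $a'$ does not have colour $w_{j+1}$, since otherwise $\pi(a')>j$.
So only a least element of $\pi^{-1}(j)$ can have this colour. If it does, split it off. \qed
\end{proof}

\begin{lem}[Partition]\label{lem:part}
Let $\rho\colon\mathbb{N}\to\mathbb{N}_{>0}$ be monotone. Put $G_0(x)=x+2\kappa\rho(x)$ and $G_{k+1}(x)=G_k^{x+1}(x)$.
Every partition of a coloured linear order into at most $r_0$ convex pieces can be refined to one with
$r\leq G_\kappa(r_0)$ convex pieces, each a singleton or $\rho(r)$-rich.
\end{lem}
\begin{proof}
As long as some non-singleton piece is not $\rho(r)$-rich, where $r$ is the current number of pieces, split it by
Lemma~\ref{lem:split}. We maintain a bound $x\geq r$, which starts at $r_0$ and is replaced by $G_0(x)$ in each step.

Call a sequence of steps a \emph{$k$-run} if all its steps, except possibly the last, split pieces with at most $k$
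colours. We claim that a $k$-run turns $x$ into at most $G_k(x)$. A $0$-run has at most one step.
In a $(k+1)$-run, no non-singleton piece with $k+1$ colours is created before the last step.
So at most $x$ of the earlier steps split such a piece. Cutting after these steps gives at most $x+1$ many $k$-runs,
and the claim follows by induction.
Every finite sequence of steps is a $\kappa$-run, and each step increases $x$.
Hence the process stops with $r\leq G_\kappa(r_0)$. \qed
\end{proof}

\subsubsection{Piecewise Dense Models.}
We can now describe the models for which the decision procedure searches.

\begin{defin}[Piecewise Dense Structure]\label{def:dense}
Given a linear order partitioned into finitely many \emph{classes}, a relation is \emph{invariant} if its truth depends
only on the classes of its arguments and on the order relations between them.

A \emph{piecewise dense structure} has a domain $D_1\cup\dots\cup D_r\subseteq\mathbb{Q}$ with the usual order.
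Each $D_j$ is either the point $\{j\}$, which is one class, or the set of dyadic rationals in the open interval $(j,j+1)$.
In the second case $D_j$ is divided into $k_j\geq1$ classes, according to the residue modulo $k_j$ of the exponent of the
reduced denominator. Constants denote points, and all predicates are invariant.
\end{defin}

Each class inside an interval is dense in that interval. A piecewise dense structure is given by finite tables.
It is automatic: write an element as its integer part followed by its binary expansion.

\begin{lem}[Piecewise Dense Model Property]\label{lem:dense}
There is a constant $e$ such that every satisfiable OMS sentence $\varphi$ has a piecewise dense model with
at most $F_{e+\kappa}(2\ell+1)$ pieces and at most $\kappa$ classes per piece.
\end{lem}
\begin{proof}
Let $\M\models\varphi=\forall\bar x\exists\bar y\,\psi$. Let $\rho(r)$ be a monotone bound from Lemma~\ref{lem:sample}
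for $m=\ell$ and at most $r\kappa$ shapes of arity at most one.
Partition $\M$ into the values of the constants and the intervals they delimit. This gives at most $2\ell+1$ pieces.
By Lemma~\ref{lem:part} refine them to $I_1<\dots<I_r$, each a singleton or $n$-rich for $n=\rho(r)$.
The function $G_0$ is primitive recursive in $x$ and $\ell$. So $G_0(x)\leq F_e(x)$ for all $x\geq\ell$, with $e$
independent of $\varphi$. By induction $G_k(x)\leq F_{e+k}(x)$ for $x\geq\ell$, which gives the bound on $r$.

For a singleton $I_j$ take a shape of arity zero and let $h$ map it to the element of $I_j$.
For any other $I_j$, with rich family $b_j(q,i)$, take a unary shape $\tau_{j,q}$ for each colour $q$ of $I_j$ and put
$h(\tau_{j,q}(i))=b_j(q,i)$. Fix $H$ by Lemma~\ref{lem:sample}.

Define $\D$ as follows. If $I_j$ is a singleton, $D_j$ is a point, which we identify with the name of $I_j$.
Otherwise $D_j$ is an interval with one class for each colour $q$ of $I_j$, and we identify an element $d$ of this class with
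the name $\tau_{j,q}(d)$. A constant denotes the point of its piece. A predicate holds of a tuple if it holds of its samples.
By Lemma~\ref{lem:sample} this is well defined, and the predicates are invariant.
Sampling preserves piece numbers and colours. It also preserves the order of the rationals:
between pieces by convexity, and inside a piece by richness. So $\D$ is piecewise dense.

Let $\bar d$ be values for $\bar x$ in $\D$. Take a sample of $\bar d$ together with all constants, and let $\bar a$ be
its part for $\bar d$. Let $\iota$ map each element of the sample back to its origin in $\D$.
This is a finite order isomorphism that preserves piece numbers and colours.
Choose $\bar b$ with $\M\models\psi(\bar a,\bar b)$.
We extend $\iota$ to the components $b$ of $\bar b$, one at a time, keeping these properties.
Suppose $b\in I_j$ is not yet in the domain of $\iota$. If $I_j$ is a singleton, map $b$ to $j$.
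Otherwise the images of the elements of $I_j$ treated so far determine a non-empty open subinterval of $(j,j+1)$
in which $\iota(b)$ has to lie. By density it contains an element with the colour of $b$.

Now compare $\psi(\bar a,\bar b)$ with $\psi(\bar d,\iota(\bar b))$. Atoms without $\bar y$ have the same truth value by the
definition of $\D$. All other atoms are monadic, order atoms or equations, and $\iota$ preserves their truth values.
Hence $\D\models\varphi$. \qed
\end{proof}

\begin{theorem}[OMS Decidability]\label{thm:oms}
Satisfiability of OMS clause sets is decidable and belongs to Ackermann.
For every satisfiable OMS clause set an automatic model can be computed.
\end{theorem}
\begin{proof}
Compute $\varphi$ by Lemma~\ref{lem:rel}, and try all piecewise dense structures within the bounds of
Lemma~\ref{lem:dense}. Call the classes and order relations of a tuple its pattern.
The truth of $\psi$ depends only on the pattern of $\bar x\bar y$. By density, the pattern of $\bar x$ determines to which
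patterns of $\bar x\bar y$ it can be extended. So $\varphi$ is checked by enumerating patterns.
The total time is elementary in $F_{e+2^\ell}(2\ell+1)$. Lemma~\ref{lem:rel} supplies the function symbols. \qed
\end{proof}

\subsubsection{Forcing Finiteness.}
For the lower bound we use the formulas~\eqref{eq:suc} and constants $\mathit{min}$, $\mathit{max}$ with
$\neg(x<\mathit{min})$ and $\neg(\mathit{max}<x)$.
Call an element \emph{standard} if only finitely many elements are below it.
For a quantifier-free formula $\vartheta(\bar x,u)$ take a fresh predicate $E_\vartheta$ with the universal axioms
\begin{equation}\label{eq:bounded}
\begin{gathered}
E_\vartheta(\bar x,\mathit{min})\eqv\vartheta(\bar x,\mathit{min}),\\
\Suc(w,w')\imp\bigl(E_\vartheta(\bar x,w')\eqv E_\vartheta(\bar x,w)\vee\vartheta(\bar x,w')\bigr).
\end{gathered}
\end{equation}
By induction, $E_\vartheta(\bar x,w)$ is equivalent to $\exists u\leq w\;\vartheta(\bar x,u)$ for every standard $w$.

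Let $\chi$ be any relational sentence, possibly containing $<$, written without universal quantifiers.
Replace its subformulas $\exists u\,\vartheta$ by $E_\vartheta(\bar x,\mathit{max})$, innermost first, and add $\LO$ and the
axioms above. The result is an OMS sentence $\chi^*$. A finite linearly ordered structure satisfies $\chi$ if and only if
it expands to a model of $\chi^*$. It remains to exclude infinite models.

\begin{lem}[Finiteness]\label{lem:finite}
For each $k$ one can compute in time polynomial in $k$ an OMS sentence $\beta_k$ such that all models of $\beta_k$ are finite,
and every non-empty linear order with fewer than $F_k(1)$ elements expands to a model of $\beta_k$.
\end{lem}
\begin{proof}
Use monadic predicates $P_0,\dots,P_k$ and ternary predicates $J_0,\dots,J_{k-1}$.
The sentence consists of $\LO$, the axioms for $\Suc$, $\mathit{min}$, $\mathit{max}$ and the $E_{J_i}$,
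the formulas $P_0(x)$ and $P_k(x)\eqv x\approx\mathit{min}$, and for $i<k$
\begin{gather*}
P_{i+1}(x)\imp P_i(x),\qquad\quad J_i(x,y,u)\wedge J_i(x,y',u)\imp y\approx y',\\
P_{i+1}(x)\wedge P_i(y)\wedge x<y\;\imp\;E_{J_i}(x,y,x)\vee\exists z\,\bigl(x<z\leq y\wedge P_{i+1}(z)\bigr).
\end{gather*}

Take any model. The \emph{$i$-block} of $x\in P_i$ is the set of all $y\geq x$ such that $(x,y]$ contains no element of $P_i$.
We show by induction on $i$ that the $i$-block of a standard $x\in P_i$ is finite. The $0$-block of $x$ is $\{x\}$.
Let $x\in P_{i+1}$ be standard. Every $y>x$ in $P_i$ that belongs to the $(i+1)$-block of $x$ satisfies
$E_{J_i}(x,y,x)$. So $J_i(x,y,u)$ holds for some $u\leq x$, and $u$ determines $y$.
Thus the block contains only finitely many elements $x=y_0<\dots<y_s$ of $P_i$, and it is the union of their $i$-blocks.
If $y_j$ is standard, its $i$-block is finite by the induction hypothesis, and then $y_{j+1}$ is standard.
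So all these blocks are finite. Finally, the $k$-block of $\mathit{min}$ is the whole domain.

Conversely, on the integer interval $[1,F_k(1))$ put $P_k=\{1\}$ and
$P_i=\{F_i^j(x)\mid x\in P_{i+1},\,0\leq j\leq x\}$. Let $J_i(x,y,u)$ mean $y=F_i^u(x)$.
By downward induction on $i$, the intervals $[x,F_i(x))$ with $x\in P_i$ partition the domain.
Hence $P_0$ holds everywhere and the displayed formulas are true, with $E_{J_i}$ given its intended meaning.
They stay true on every non-empty initial segment, since the required $u$ and $z$ are at most $y$. \qed
\end{proof}

\begin{theorem}[OMS Hardness]\label{thm:hard}
Satisfiability of OMS clause sets is Ackermann-complete. Finite satisfiability of OMS clause sets is undecidable.
\end{theorem}
\begin{proof}
We use the usual encoding from the proof of Trakhtenbrot's theorem~\cite{BGG97}. For a Turing machine and an input $w$ it
gives a relational sentence $\chi_w$ that has a finite ordered model if and only if $w$ is accepted.
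In that case there is such a model of size polynomial in $|w|$ and the running time.
So $\chi_w^*$ has a finite model if and only if $w$ is accepted, which proves the second claim.

Now let the machine run in time $F_{p(|w|)}(p(|w|))$ with $p$ primitive recursive.
We have $F_k(1)>k$ and hence $F_{k+1}(1)=F_k(F_k(1))>F_k(k)$.
So we can compute primitive recursively a $k$ for which $F_k(1)$ exceeds the above model size.
By Lemma~\ref{lem:finite}, $\chi_w^*\wedge\beta_k$ is satisfiable if and only if $w$ is accepted.
Skolemization gives an OMS clause set, and Theorem~\ref{thm:oms} gives the upper bound. \qed
\end{proof}

\section{Deciding the Transitive Fragment} \label{sec:tms}

An arbitrary transitive relation cannot be cut into finitely many intervals. Instead we use that a witness of a TMS
sentence may be replaced by any element above it that has the same colour.
We choose witnesses so high that each later demand is either met on a chain already chosen,
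or leads to an element with fewer colours above it. This bounds the nesting of witnesses by $\kappa$.

\subsubsection{Selecting Witnesses.}
Let $\varphi=\forall\bar x\exists\bar y\,\psi$ be a TMS sentence, and let $v\geq 2$ be the number of its universal variables
and constants. The constants are the names of depth $0$.
If $X$ is a possibly empty tuple of at most $v$ names, $q$ and $p$ are colours, and $i$ is an index, then
$\langle X,q,p,i\rangle$ is a name. Its depth is one more than the maximal depth in $X$, or $1$ if $X$ is empty.
We only consider names of depth at most $\kappa$. They have finitely many shapes and at most $v^\kappa$ indices each.
Given a map $h$ from names into a structure, a \emph{$p$-bound} of $X$ is an element $b$ of colour $p$ with
$h(t)\prec b$ for all $t$ in $X$.

\begin{lem}[Selection]\label{lem:select}
Let $\prec$ be transitive in $\M$, and let $n\geq1$. There is a map $h$ from the names over $[n]$ into $\M$ that
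sends each constant to its value and has the following property.
If a tuple $X$ of at most $v$ names has a $p$-bound, and $j\in[n]$ exceeds all indices in $X$, then there is a name $s$ such
that $h(s)$ is a $p$-bound of $X$ and every index of $s$ is $j$ or occurs in $X$.
\end{lem}
\begin{proof}
Write $a\preceq b$ if $a\prec b$ or $a=b$. Let $\upc(a)$ be the set of colours of the elements $b\succeq a$.
Then $a\preceq b$ implies $\upc(a)\supseteq\upc(b)$.

We define $h$ gradually and call a name \emph{active} once $h$ is defined on it. Initially the constants are active.
A \emph{request} is a pair $(X,q)$, where $X$ is a tuple of at most $v$ active names that has a $q$-bound.
Its \emph{rank} is the least value of $|\upc(b)|$ over the $q$-bounds $b$ of $X$.
We proceed in rounds $k=\kappa,\dots,1$. Round $k$ treats, one after another, the finitely many requests of rank $k$ that
exist at its start. It only activates names of depth at most $\kappa-k+1$.

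To treat $(X,q)$, let $\low(b)$ be the set of currently active names $t$ with $h(t)\prec b$.
Let $\btw(b)$ be the set of colours of the elements $w\succ b$ with $q\in\upc(w)$.
As $b$ moves upwards, $\low(b)$ can only grow and $\btw(b)$ can only shrink.
Among the $q$-bounds $b$ of $X$ with $|\upc(b)|=k$, choose one that maximizes $|\low(b)|-|\btw(b)|$.
Every $b'\succeq b$ of colour $q$ is again a $q$-bound of $X$. Therefore
\begin{equation}\label{eq:stable}
\upc(b')=\upc(b),\qquad\low(b')=\low(b),\qquad\btw(b')=\btw(b)
\end{equation}
for all such $b'$.

If $\btw(b)=\emptyset$, put $h(\langle X,q,q,i\rangle)=b$ for all $i\in[n]$.
Otherwise $q\in\btw(b)$, and we build an ascending $\prec$-chain above $b$ that passes $n$ times through all colours of
$\btw(b)$. This is possible by~\eqref{eq:stable}: from any $b'\succeq b$ of colour $q$ we can go to some $w\succ b'$ of the
desired colour, and from $w$ to some $b''\succeq w$ of colour $q$.
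For $p\in\btw(b)$ let $h(\langle X,q,p,i\rangle)$ be the element chosen for colour $p$ in pass $i$.
After the last round, map all inactive names to the value of a fixed constant $c$.

Now let $X$, $p$ and $j$ be as in the statement. Replacing inactive names by $c$, we may assume that $(X,p)$ is a request.
Let $k$ be its rank. If all names in $X$ were active before round $k$, then $(X,p)$ was treated,
and $s=\langle X,p,p,j\rangle$ is as required.

Otherwise let $(Y,q)$ be the last treated request that activated a name $t$ of $X$.
It was treated in a round $k'\leq k$. Let $b$, $\low$ and $\btw$ refer to this treatment.
Take a $p$-bound $w$ of $X$ with $|\upc(w)|=k$. From $b\preceq h(t)\prec w$ we get $\upc(w)\subseteq\upc(b)$.
As $|\upc(b)|=k'\leq k$, the two sets are equal, and so $q\in\upc(w)$.
Thus $p\in\btw(b)$, the name $s=\langle Y,q,p,j\rangle$ is active, and there is some $b'\succeq w$ of colour $q$.
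A name of $X$ that was active before this treatment lies in $\low(b')$, which equals $\low(b)$ by~\eqref{eq:stable}.
So its value is below $b$ and hence below $h(s)$.
Every other name of $X$ is $\langle Y,q,p',i\rangle$ with $i<j$, and its value precedes $h(s)$ on the chain.
Hence $h(s)$ is a $p$-bound of $X$. The indices of $Y$ occur in $t$. \qed
\end{proof}

\begin{theorem}[TMS Decidability]\label{thm:tms}
Satisfiability of TMS clause sets is 3NEXPTIME-complete.
For every satisfiable TMS clause set an automatic model can be computed.
\end{theorem}
\begin{proof}
Upper Bound. Compute $\varphi$ by Lemma~\ref{lem:rel} and put $m=(\ell+1)v^\kappa+1$.
Consider interpretations of the predicates and of $\approx$ on the names over $\mathbb{N}$ such that
\begin{itemize}
\item[(a)] the truth of an atom is unchanged by strictly monotone renamings of indices,
\item[(b)] $\approx$ is a congruence, and
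\item[(c)] for all names $\bar t$ and every $j$ above their indices, $\psi(\bar t,\bar s)$ holds for some names $\bar s$
whose indices are $j$ or occur in $\bar t$.
\end{itemize}
The quotient of such an interpretation is a model of $\varphi$. It is first-order interpretable in $(\mathbb{N},<)$ and
therefore automatic.

Conversely, let $\M\models\varphi$. Take $n$ from Lemma~\ref{lem:sample}, then $h$ from Lemma~\ref{lem:select}, and then $H$.
Let an atom be true of names if it is true of their samples. This gives (a).
It also gives (b), because each instance of a congruence axiom can be sampled as a whole.
For (c), by (a) we may assume that $j$ and the indices of $\bar t$ lie in $H$.
Choose $\bar b$ with $\M\models\psi(h(\bar t),\bar b)$.
For each $b_k$ let $X_k$ list those constants and components of $\bar t$ whose values are $\prec b_k$.
Lemma~\ref{lem:select} gives a name $s_k$ such that $h(s_k)$ is a bound of $X_k$ with the colour of $b_k$.
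Replacing $\bar b$ by $h(\bar s)$ keeps every true literal of $\psi$ true, and so $\psi(\bar t,\bar s)$ holds.

By (a), the interpretation is determined by its restriction to the names over $[m]$.
Each instance of (b) and (c) involves at most $m$ indices, so all conditions can be checked on this restriction.
A name is a tree with at most $2v^\kappa$ nodes. Hence there are at most $2^{2^{2^{O(\ell)}}}$ names over $[m]$,
and the restriction can be guessed and checked in triply exponential time.

Lower Bound. Given a domino system and a word of $n$ tiles, it is 3NEXPTIME-hard to decide whether the square of side
$2^{2^{2^n}}$ has a tiling whose bottom row starts with this word~\cite{BGG97}.
We use constants $a,b$, unary symbols $l,r$ and a binary symbol $f$.
Let $T_0=\{a,b\}$ and $T_{k+1}=\{f(l(s),r(t))\mid s,t\in T_k\}$, so that $|T_k|=2^{2^k}$.
The terms in $T_{2^n}$ will be the coordinates.
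Let $\lev(x)$ be the number whose bits are given by $n+1$ monadic predicates at $x$.
Comparisons and increments of levels are Boolean formulas of polynomial size.
Take transitivity, the units $x\prec l(x)$, $x\prec r(x)$, $x\prec f(x,y)$, $y\prec f(x,y)$, and
\begin{gather*}
V(a)\wedge V(b)\wedge\lev(a)=\lev(b)=0\wedge\First(a)\wedge\Last(b)\wedge\Next(a,b),\\
V(x)\imp V_l(l(x))\wedge V_r(r(x))\wedge\lev(l(x))=\lev(r(x))=\lev(x),\\
\begin{split}
&V_l(x)\wedge V_r(y)\wedge\lev(x)=\lev(y)<2^n\\
&\qquad\imp V(f(x,y))\wedge\lev(f(x,y))=\lev(x)+1,
\end{split}\\
\begin{split}
&V(x)\wedge V(y)\wedge V(z)\wedge V_l(x')\wedge V_r(y')\wedge x\prec x'\prec z\wedge y\prec y'\prec z\\
&\qquad\wedge\lev(x)=\lev(y)=\lev(z)-1\;\imp\;\Pair(x,y,z),
\end{split}\\
\Pair(x,x,z)\imp(\First(x)\imp\First(z))\wedge(\Last(x)\imp\Last(z)),\\
\Pair(x,y,z)\wedge\Pair(x,y',z')\wedge\Next(y,y')\imp\Next(z,z'),\\
\begin{split}
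&\Pair(x,y,z)\wedge\Pair(x',y',z')\wedge\Next(x,x')\\
&\qquad\wedge\Last(y)\wedge\First(y')\imp\Next(z,z').
\end{split}
\end{gather*}
Add function-free formulas about the elements of $V$ with level $2^n$. They say that each pair carries exactly one tile,
that tiles match along $\Next$ in both coordinates, and that the given word appears along $\Next$ starting from $\First$.
The result is a TMS clause set of polynomial size.

In any model, by induction on $k\leq 2^n$, the terms of $T_k$ satisfy $V$ and have level $k$.
Moreover, $\First$, $\Last$ and $\Next$ hold at least where the lexicographic order on $T_k$ prescribes.
Reading off the tiles on $T_{2^n}\times T_{2^n}$ gives a tiling.

Conversely, take the Herbrand universe with $\prec$ the proper subterm relation.
Let $V=\bigcup_{k\leq2^n}T_k$, $V_l=l(V)$ and $V_r=r(V)$, with the intended levels.
Let $z=f(l(s),r(t))\in T_{k+1}$. Its only proper subterms that properly contain a term of $T_k$ are $l(s)$ and $r(t)$.
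So the formula for $\Pair$ forces only $\Pair(s,t,z)$, and the least $\First$, $\Last$ and $\Next$ are exactly the intended
ones. A tiling therefore gives a model. \qed
\end{proof}

\subsubsection{Limits of the Fragments.}
The restrictions to one relation, and to one direction in the transitive case, cannot be dropped.

\begin{theorem}[Undecidable Extensions]\label{thm:limits}
Satisfiability is undecidable for (i)~TMS with positive atoms $f(x)\prec x$ in addition, (ii)~OMS without the totality
clause, (iii)~TMS with two transitive predicates, and (iv)~OMS with two linear orders.
\end{theorem}
\begin{proof}
Suppose a quantifier-free formula $\lambda(x,y)$ defines $y=x+1$ in some structure on $\mathbb{N}$ that satisfies the
order axioms in question. Take $\lambda(x,f(x))$ together with function-free formulas saying that each pair carries exactly one
tile and that tiles match along $\lambda$ in both coordinates. A model gives a tiling of the quadrant on the pairs
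$(f^i(c),f^j(c))$, and a tiling gives a model on $\mathbb{N}$. This tiling problem is undecidable~\cite{BGG97}.
So it suffices to find a $\lambda$ for which $\lambda(x,f(x))$ is permitted.

Let $\mu(x,y)$ express $y\equiv x+1\pmod 3$ by three monadic predicates.
For (i) and (ii), let $x\prec y$ if $x$ is even and $|x-y|=1$. This is a strict partial order, and we take
$\lambda=(x\prec y\vee y\prec x)\wedge\mu$.
For (iii), let $x\prec_i y$ if $y=x+1$ and $x\equiv i\pmod 2$, and take $\lambda=x\prec_0y\vee x\prec_1y$.
For (iv), obtain $<_i$ from the natural order by swapping all pairs $\{x,x+1\}$ with $x\equiv i\pmod 2$.
The two orders disagree exactly on neighbours, and we take $\lambda=(x<_0y\eqv y<_1x)\wedge\mu$. \qed
\end{proof}

\section{Lifting and Approximation Refinement} \label{sec:refine}

We return to an arbitrary clause set $N$ and its OMS approximations $N_{k,\Theta}$.
The set $\Theta$ is used to exclude spurious refutations, and the number $k$ to admit more models.

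\subsubsection{Lifting a Core.}
Following~\cite{TW15}, we lift sets of instances instead of derivations.
A \emph{core} is a finite unsatisfiable set of ground instances of $N_{k,\Theta}$, given with their substitutions.
Its \emph{depth} is the maximal depth of a substituted term.
Its \emph{lifting} is the set of all $C\sigma$ such that $C\in N$ and $C^\flat\sigma$ is in the core.
The lifting is a finite set of ground instances of $N$, so its satisfiability is decidable.

\begin{exmp}
Let $N=\{R(a,f(a));\;R(a,b)\imp\}$. Then $N^\flat$ contains $L_f(a,z)\imp R(a,z)$.
The instance $z\mapsto b$ has no counterpart in $N$. If $b\in\Theta$, then~\eqref{eq:link} forces $L_f(a,b)$ only if
$S_b(f(a))$ holds, that is, only if $f(a)\approx b$.
\end{exmp}

\begin{lem}[Lifting]\label{lem:lift}
Suppose $z\sigma\in\Theta$ for every instance $C^\flat\sigma$ in a core and every new variable $z$ of $C^\flat$.
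Then the lifting of the core is unsatisfiable.
\end{lem}
\begin{proof}
Assume that the lifting has a model. Expand it by any linear order and any $B_i$, interpret $S_t$ by the value of $t$,
and define $L_f$ by the antecedent of~\eqref{eq:link}. Then all clauses of $N_{k,\Theta}$ outside $N^\flat$ are true.
Consider $C^\flat\sigma$ in the core. If one of its atoms $L_f(\bar u,z)\sigma$ is false, the clause is true.
Otherwise, for each such atom and $t=z\sigma$, the atom $S_t(t)$ is true, and hence so is $S_t(f(\bar u\sigma))$.
Thus $z\sigma$ and $f(\bar u\sigma)$ have the same value. By induction on $t_z$, so have $z\sigma$ and $t_z\sigma$.
Therefore $C^\flat\sigma$ has the truth value of $C\sigma$, which is true. The core is then satisfied, a contradiction. \qed
\end{proof}

\subsubsection{Order Models.}
Next we identify the clause sets that have a satisfiable approximation.

\begin{defin}[Order Model]\label{def:ordermodel}
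An \emph{order model} of $N$ is a model of $N^\flat$, with a linear order and a partition into finitely many classes,
such that all predicates including the $L_f$ are invariant and every $\bar a$ has some $b$ with $L_f(\bar a,b)$.
\end{defin}

In an order model, every choice of values $f(\bar a)$ with $L_f(\bar a,f(\bar a))$ gives a model of $N$.
Every finite model is an order model, with singleton classes and $L_f$ the graph of $f$.
The example of Section~\ref{sec:intro} has an order model on $\mathbb{Q}$ with one class: $R$ and $L_g$ are $<$,
and $L_f(x,y,z)$ holds if $x<z<y$ or $y\leq x$.

\begin{lem}[Satisfiable Approximations]\label{lem:models}
(i)~If $N_{k,\Theta}$ is satisfiable, then $N$ has an order model.
(ii)~If $N$ has an order model with at most $2^k$ classes, then $N_{k,\Theta}$ is satisfiable for every $\Theta$.
\end{lem}
\begin{proof}
(i)~By Lemmas~\ref{lem:rel} and~\ref{lem:dense}, $N_{k,\Theta}$ has a model that expands a piecewise dense structure.
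Its predicates are invariant, and $L_f(\bar a,f(\bar a))$ holds by Lemma~\ref{lem:sound}.

(ii)~Choose $f(\bar a)$ with $L_f(\bar a,f(\bar a))$. Let $B_1,\dots,B_k$ encode the classes, and interpret $S_t$ by the value
of $t$. If the antecedent of~\eqref{eq:link} holds for $(\bar a,b)$, then $(\bar a,b)$ and $(\bar a,f(\bar a))$ have the
same classes and order relations. Invariance gives $L_f(\bar a,b)$. \qed
\end{proof}

\subsubsection{The Refinement Loop.}
Start with $k=0$ and $\Theta=\emptyset$, and repeat the following steps.
\begin{enumerate}
\item Decide $N_{k,\Theta}$ by Theorem~\ref{thm:oms}. If it is satisfiable, return an automatic model.
\item Otherwise find a core of minimal depth. If its lifting is unsatisfiable, return the lifting as a refutation of $N$.
\item Otherwise add to $\Theta$ all terms $z\sigma$ that the core substitutes for new variables, and increase $k$ by one.
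\end{enumerate}
Step~2 is effective by Herbrand's theorem, since there are only finitely many ground instances of each depth.

\begin{theorem}[Soundness and Termination]\label{thm:loop}
The answers of the loop are correct. It terminates if and only if $N$ is unsatisfiable or has an order model.
\end{theorem}
\begin{proof}
A returned model satisfies $N$ by Lemma~\ref{lem:sound}, and then $N$ has an order model by Lemma~\ref{lem:models}(i).
A returned refutation consists of instances of $N$. If $N$ has an order model, then by Lemma~\ref{lem:models}(ii) the loop
stops once $k$ is large enough.

Let $N$ be unsatisfiable. Take a finite unsatisfiable set of ground instances $C\sigma$ of $N$,
and let $d$ bound the depth of all terms in it. Consider the clauses $C^\flat\theta_C\sigma$ and the instances
$\{\bar x\mapsto\bar s,\,z\mapsto f(\bar s)\}$ of~\eqref{eq:link} for the subterms $f(\bar s)$ of this set.
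For all $k$ and $\Theta$ they form a core of depth at most $d$. So every core chosen in Step~2 has depth at most $d$.
By Lemma~\ref{lem:lift}, each execution of Step~3 adds to $\Theta$ a term of depth at most $d$ that was not yet in it.
The approximation introduces no function symbols, so there are only finitely many such terms. \qed
\end{proof}

In particular, the loop terminates whenever the calculus of~\cite{TW15} does.
A satisfiable mslH approximation has a finite model~\cite[Theorem~7]{TVW19}.
After undoing the monadic encoding, this model satisfies all ground instances of the input.
Its substructure generated by the original function symbols is therefore a finite model of the input.
The example of Section~\ref{sec:intro} shows that the inclusion is strict.

\section{Future and Related Work} \label{sec:related}

Order models do not cover every source of infinity, as the following clause set from~\cite{TVW19} shows.

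\begin{exmp}
Let $N=\{R(x,x);\;R(g(x),g(y))\imp R(x,y);\;R(g(x),c)\imp\}$, which is satisfiable.
Suppose it has an order model. Choose $g$ and put $a_i=g^i(c)$. Then $R(a_j,a_i)$ is false for $i<j$, so the $a_i$ are distinct.
There are $i<j$ such that $(a_i,a_{i+1})$ and $(a_j,a_{j+1})$ have the same classes and the same direction, say upwards.
The larger of $a_{i+1}$ and $a_{j+1}$ is $L_g$-related to both $a_i$ and $a_j$.
This yields $R(a_j,a_i)$, a contradiction.
\end{exmp}

The reflexive relation splitting of~\cite{TVW19} handles this example, so the two techniques are complementary.
We do not know whether Theorem~\ref{thm:oms} extends from linear orders to tree orders.
The complexity of Horn TMS clause sets is also open.

\subsubsection{Related Work.}
The scheme of approximation, lifting of cores and refinement is due to Teucke and Weidenbach~\cite{TW15},
who also ask whether other decidable fragments support it.
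In~\cite{TW17} they remove the Horn restriction for clauses whose positive literals are shallow, linear and variable disjoint.
Those fragments allow deep terms in negative literals, so they are syntactically incomparable with OMS and TMS.
Peltier~\cite{Peltier09} searches for infinite models represented by tree automata.

Closest to OMS is the ordered self-cycle fragment of Elad, Padon and Shoham~\cite{EPS24}, which Elad and
Shoham~\cite{ES26} extend to prefix orders. It is decidable and lacks the finite model property.
Apart from the order axioms it allows a single variable of the ordered sort, and apart from the order no symbol may have
two arguments of that sort. For total orders, its one-sorted normal form reduces to OMS sentences that, apart from $\LO$,
have one universal variable and only monadic predicates besides the order. Theorem~\ref{thm:oms} removes these two
restrictions. The separated fragment of Sturm, Voigt and Weidenbach~\cite{SVW16} allows arbitrary quantifier prefixes,
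but no atom may join a universal variable with a non-leading existential one. It has the finite model property.
For the prefix $\exists^*\forall^*\exists^*$ with otherwise monadic witnesses, our results show what happens when one order
predicate may join them.

Closest to TMS is the theorem of Michaliszyn and Otop~\cite{MO13} that modal logic is decidable over every universally
definable class of transitive frames. TMS adds further predicates of any arity and witnesses that depend on several arguments.
Choosing witnesses as high as possible goes back to Fine's selection of maximal points~\cite{Fine85}.

Several other ingredients are classical. Lemma~\ref{lem:sample} is Ramsey's argument~\cite{Ramsey30} for universal sentences.
Voigt~\cite{Voigt17} decides universal clauses with order constraints over the fixed domain of the reals.
Lemma~\ref{lem:split} is related to the product decomposition of subword-closed languages~\cite{ACBJ04},
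and dense mixtures of colours appear in the work of L\"auchli and Leonard~\cite{LL66}.
The count in Lemma~\ref{lem:part} is the usual one for controlled lexicographic descent~\cite{FFSS11}.

To sum up, keeping the position of a term relative to its arguments gives two decidable fragments with inherently infinite
models. The ordered one yields a refutationally complete calculus whose termination on satisfiable inputs is characterized
exactly. We have not implemented it. In view of Theorem~\ref{thm:hard}, an implementation should search for piecewise dense
models with few pieces and interleave this with the search for cores.

\end{document}
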